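\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hx}{\hat{x}}
\newcommand{\PS}{\mathcal{P}_S}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lres}{L_{\rm res}}
\newcommand{\Asy}{\textsc{AsySPCD}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asynchronous Stochastic Coordinate Descent:\\ Cores, Delays, and the Price of Inconsistent Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}

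\begin{document}
\maketitle

\begin{abstract}
We determine how many cores the asynchronous proximal coordinate descent method of Liu and Wright can use when the cores run at arbitrary speeds and read the shared vector inconsistently. Let $n$ be the dimension, $\tau$ the largest delay, and $\Gamma$ the ratio of the global to the coordinate Lipschitz constant. The unmodified method, with its usual constant steplength, retains the serial complexity bound for convex composite problems on a number of cores of order $n/(\Gamma^2\log^2(2+\tau/n))$. No delay bound has to be assumed: $\tau/n$ can be replaced by the number of epochs or, for strongly convex problems, by the condition number. A matching construction shows that a constant factor more cores can cause divergence, so both $\Gamma^2$ and the squared logarithm are necessary. With consistent reads the limit is $n/\Gamma$, up to logarithms. When the smooth term is quadratic, reading the components in random order reaches this larger limit without locks.
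\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\; F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i((x)_i),
\end{equation}
in which $n\ge2$, $f$ is convex with a Lipschitz continuous gradient on $\R^n$, and each $g_i$ is proper, closed, and convex. The LASSO, regularized logistic regression, and the dual support vector machine without bias term all have this form.

Liu and Wright \cite{LW15} proposed the algorithm \Asy{} for \eqref{eq:prob}. Each core repeatedly reads a shared vector and applies a proximal gradient step to one random component, without waiting for the other cores. A read may be \emph{inconsistent}: its components are fetched at different times, so together they need not form any iterate. Liu and Wright showed that the serial rates survive if no value that is read is more than $\tau$ updates old, where $\tau=O(n^{1/4})$. This bound has since been raised to order $n^{1/2}$ \cite{CCT21a,TSV23}.

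Such theorems are used to predict how many cores $P$ can be employed, on the grounds that $\tau\approx P$ when all cores run at the same speed. But the user chooses $P$ and has little control over $\tau$. If one of two cores is suspended while the other completes an epoch of $n$ updates, then $\tau\ge n$ and these theorems no longer give the serial rate. The classical theory does allow unbounded delays, but only under a diagonal dominance condition \cite{CM69,BT89}. We therefore ask the question directly: \emph{how many cores can \Asy{} use if nothing is known about their speeds?}

Let $\Gamma$ be the ratio of Lipschitz constants defined in \eqref{eq:Gamma}. We show that the serial guarantee holds, up to a factor $8/7$, whenever
\begin{equation}\label{eq:headline}
P-1\;\le\; c\,\frac{n}{\Gamma^2\log^2(2+\tau/n)},
\end{equation}
where $c>0$ is an absolute constant. Since no delay exceeds the length of the run, $\tau/n$ may be replaced by the number of epochs. For strongly convex problems it may be replaced by the condition number, and the iterates then converge with no bound on the delays and no diagonal dominance. On the Gaussian test problems of \cite{LW15}, $\Gamma$ is bounded, so \eqref{eq:headline} allows a number of cores that is nearly linear in $n$.

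Condition \eqref{eq:headline} is sharp. Over a wide range of $\Gamma$ and $\tau$, we construct a strongly convex problem and a fixed schedule for which a constant multiple of the right-hand side causes divergence. Inconsistent reading is responsible. With consistent reads, $\Gamma^2$ can be replaced by $\Gamma$, up to logarithms. In particular, there are problems on which a bounded number of cores diverge with inconsistent reads, while nearly $\sqrt n$ cores give linear speedup with consistent reads and the same delay bound. For quadratic $f$ we show that this loss can be avoided by reading the components in random order.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:alg} gives the model. The theorems are stated in Section~\ref{sec:main} and proved in the appendix. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} concludes.

\subsection*{Notation and Assumption}
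\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, $(x)_i$ is the $i$th component of $x$, and $x_j$ is the $j$th iterate.
\item $S$ is the solution set of \eqref{eq:prob}, $F^*$ is the optimal value, and $\PS$ is the projection onto $S$. For a subspace $V$, the orthogonal projection is written $\Pi_V$.
\item $\mathcal{P}_{\alpha g}(y):=\arg\min_x\{\frac12\|x-y\|^2+\alpha g(x)\}$.
\item $[a,b)$ is the set of integers $d$ with $a\le d<b$.
\end{itemize}
Following \cite{LW15}, we call $F$ \emph{optimally strongly convex} with parameter $l>0$ if
\begin{equation}\label{eq:osc}
F(x)-F^*\ge \frac l2\|x-\PS(x)\|^2\quad\text{for all }x.
\end{equation}
A strongly convex function satisfies \eqref{eq:osc} with $S$ a single point.

\begin{assumption}\label{as:1}
$S\neq\emptyset$, and the starting point $x_0$ satisfies $F(x_0)<\infty$.
\end{assumption}

\subsection*{Lipschitz Constants}
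Let $L>0$ be the Lipschitz constant of $\nabla f$. Let $\Lmax$ and $\Lres$ be the smallest constants for which
\[
\|\nabla f(x+te_i)-\nabla f(x)\|_\infty\le\Lmax|t|,\qquad
\|\nabla f(x+te_i)-\nabla f(x)\|\le\Lres|t|
\]
for all $x$, $i$, and $t$. The results of \cite{LW15} are expressed through $\Lambda:=\Lres/\Lmax$. Ours use
\begin{equation}\label{eq:Gamma}
\Gamma:=L/\Lmax .
\end{equation}
Cocoercivity of $\nabla f$ gives $\Lambda^2\le\Gamma$, and changing one component at a time gives $\Gamma\le\sqrt n\,\Lambda$. If $f$ is quadratic with Hessian $Q$, then $\Gamma\le2$ when $Q$ is diagonally dominant, and $\Gamma\le p$ when $Q$ has at most $p$ nonzeros in each row.

\section{Related Work}\label{sec:related}

Most analyses of asynchronous coordinate descent assume \emph{bounded delays}. Liu et al.\ \cite{LWRBS15} treated consistent reads, while Avron et al.\ \cite{ADG15} (for linear systems) and Liu and Wright \cite{LW15} also treated inconsistent ones. Traor\'e et al.\ \cite{TSV23} allow a steplength of order $1/\Lmax$ for $\tau=O(\sqrt n/\Lambda)$. Cheung et al.\ \cite{CCT21a,CCT21b} prove a bound of the same type, and its tightness, in a model where the timing may depend on the sampled coordinates. For the fixed-point method ARock \cite{PXYY16}, Feyzmahdavian and Johansson \cite{FJ23} permit delays of order $n$; applied to \eqref{eq:prob}, this uses a steplength of order $1/L$. In these results the steplength or the guarantee deteriorates polynomially once $\tau$ passes the stated threshold.

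For \emph{unbounded delays}, Chazan and Miranker \cite{CM69} and Bertsekas and Tsitsiklis \cite{BT89} require a contraction in a weighted maximum norm. For linear iterations this condition is necessary in their model, which allows an arbitrary order of updates and lets one stale value be reused arbitrarily often. Hannah and Yin \cite{HY18} and Sun et al.\ \cite{SHY17} instead impose conditions on the distribution of the delays, or adapt the steplength to the current delay. Wu et al.\ \cite{WLMJ23} obtain delay-free steplengths of order $1/L$ for a different, master--worker iteration with consistent reads.

The work closest in spirit to ours concerns \emph{stochastic gradient methods}, where it is known that $P$ workers have average delay $O(P)$. Alistarh et al.\ \cite{ADK18} used this fact in shared memory to replace $\tau$ by $\sqrt{P\tau}$. With consistent reads, Koloskova et al.\ \cite{KSJ22} and Mishchenko et al.\ \cite{MBEW22} removed $\tau$ by means of delay-adaptive steplengths or bounded gradients, and a recent preprint \cite{Pure27} does so with a constant steplength. We borrow this counting idea. The new difficulty is that an inconsistent read need not be close to any iterate.

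Among \emph{synchronous methods}, Shotgun \cite{BKBG11} achieves linear speedup on about $n/\Gamma$ cores. This is the benchmark for Theorem~\ref{thm:cons}.

Our proofs use several known tools. Lemma~\ref{lem:step} is a form of the one-step estimate in \cite{LW15}. The coordinatewise progress function in Appendix~\ref{app:cons} is used, for example, in \cite{CCT21a}. The dyadic decomposition is that of the Rademacher--Menshov inequality, and the Hilbert-type matrix in the lower bound is the classical device for showing that inequality to be sharp; see \cite{KS89}.

\section{Algorithm}\label{sec:alg}

Fix $\gamma>0$ and put $\alpha:=\gamma/\Lmax$. In \Asy{}, each of $P$ cores repeats two steps.
\begin{itemize}
\item[R:] Copy the shared vector $x$, one component at a time, to a private vector $\hx$. Draw $i$ uniformly from $\{1,\dots,n\}$ and compute $\nabla_if(\hx)$.
\item[U:] Replace $(x)_i$ by $\mathcal{P}_{\alpha g_i}\big((x)_i-\alpha\nabla_if(\hx)\big)$.
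\end{itemize}
As in \cite{LW15}, step U, which involves a single component, is atomic.

Number the updates in the order in which they are written. Update $j$ uses an index $i(j)$ and a vector $\hx_j$ with
\[
(\hx_j)_k=(x_{r(j,k)})_k,\qquad 0\le r(j,k)\le j,\qquad k=1,\dots,n.
\]
The iteration is then
\begin{equation}\label{eq:iter}
\bar x_{j+1}:=\mathcal{P}_{\alpha g}\big(x_j-\alpha\nabla f(\hx_j)\big),\qquad
\delta_j:=\bar x_{j+1}-x_j,\qquad
x_{j+1}=x_j+(\delta_j)_{i(j)}e_{i(j)}.
\end{equation}
Let $r(j):=\min_kr(j,k)$. The \emph{delay} of update $j$ is $j-r(j)$.

\begin{assumption}\label{as:2}
Each integer $d$ belongs to at most $P-1$ of the intervals $[r(j),j)$.
\end{assumption}

This holds in every execution on $P$ cores, because at the moment update $d$ is written each other core has at most one update in progress. Cores may pause for any length of time, also in the middle of a read, or stop altogether. A delay bound limits the number of updates that one read can miss. Assumption~\ref{as:2} limits only the number of reads that can miss one update. A delay bound $\tau$ implies it with $P=\tau+1$.

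\begin{assumption}\label{as:3}
The index $i(j)$ is uniform and independent of the $\sigma$-field $\mathcal{F}_j$ generated by $i(0),\dots,i(j-1)$ and by all $r(j',k)$ with $j'\le j$.
\end{assumption}

This is the independence hypothesis implicit in \cite{LW15}; see \cite{MPPRRJ17,CCT21a} for discussion. The scheduler may react to the whole history of the shared vector, but not to an index that has been drawn and not yet written. Section~\ref{sec:ex} shows that it cannot be dropped.

Our main theorem places no further restriction on reads. We also consider two special cases. Reads are \emph{consistent} if $r(j,k)=r(j)$ for all $k$. They are \emph{shuffled} if $r(j,k)=t_{j,\pi_j(k)}$, where $t_{j,1}\le\dots\le t_{j,n}$ are the times of the $n$ loads and $\pi_j$ is a permutation that is uniformly distributed given these times and $x_0,\dots,x_j$. This describes a core that visits the components in a fresh random order, hidden from the scheduler. Shuffled reads are in general inconsistent and need no lock.

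\section{Main Results}\label{sec:main}

We measure progress by the potential used in \cite{LW15},
\[
\Phi_j:=\E\Big[\frac1{2\alpha}\|x_j-\PS(x_j)\|^2+F(x_j)-F^*\Big].
\]
When \eqref{eq:osc} holds, we write $\kappa:=1+\Lmax/(\gamma l)$.

The usual analysis bounds $\|x_j-\hx_j\|$ by the lengths of the missed steps, which costs a power of $\tau$. We use convexity to bound the net movement of the iterates instead. For any $w\ge n$, cut the run into segments of length $w$. On average over the position of the cuts, the squared displacements across the segments sum to $O(\alpha\Phi_0)$ plus a multiple of the total read error, \emph{whatever the value of $w$}. Each component of $x_j-\hx_j$ is a sum of logarithmically many such displacements and two short remainders, and each displacement is charged by at most $P-1$ reads. The total read error is thus bounded in terms of $\Phi_0$ and a small multiple of itself.

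\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $0<\gamma\le\frac12$, and let $J\ge1$. Let $\tau$ be a positive integer with $j-r(j)\le\tau$ for all $j<J$; the value $\tau=J$ is always admissible. Put
\begin{equation}\label{eq:eta}
\omega:=2+\big\lceil\log_2\max\{1,\tau/n\}\big\rceil,\qquad
\eta:=\frac{25\,(P-1)\,\gamma\Gamma(1+4\gamma\Gamma)\,\omega^2}{n}.
\end{equation}
If \eqref{eq:osc} holds and $S$ is a single point, $\tau/n$ may be replaced by $\kappa$ in the definition of $\omega$.
\begin{enumerate}
\item[\rm(i)] If $\eta<1$, then
\begin{equation}\label{eq:sub}
\Phi_J+\frac1n\sum_{j=0}^{J-1}\big(\E F(x_j)-F^*\big)\le\frac{\Phi_0}{1-\eta}.
\end{equation}
\item[\rm(ii)] If $\eta\le\frac18$ and \eqref{eq:osc} holds, then
\begin{equation}\label{eq:lin}
\Phi_J\le4\cdot2^{-J/N}\Phi_0,\qquad N:=\max\{\tau,\lceil3n\kappa\rceil\}.
\end{equation}
\item[\rm(iii)] Let $f$ be quadratic and $\eta<1$. Let $y_j$ be the iterates of the serial method with the same starting point, steplength, and indices. Then, for every $t>0$,
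\begin{equation}\label{eq:shadow}
\mathbb{P}\Big(\max_{j\le J}\|x_j-y_j\|^2\ge t\Big)\le\frac{\eta}{1-\eta}\cdot\frac{\alpha\Phi_0}{t}.
\end{equation}
\end{enumerate}
\end{theorem}

For $P=1$ we have $\eta=0$, and \eqref{eq:sub} is the serial bound. For any $P$, a small enough constant $\gamma$ makes $\eta\le\frac18$. The steplength $\gamma=\frac12$ of \cite{LW15} gives the following statement.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $\gamma=\frac12$ and
\begin{equation}\label{eq:cores}
300\,(P-1)\,\Gamma^2\omega^2\le n.
\end{equation}
Then
\begin{equation}\label{eq:avg}
\frac1J\sum_{j=0}^{J-1}\E F(x_j)-F^*\le\frac87\cdot\frac{n\big(\Lmax\|x_0-\PS(x_0)\|^2+F(x_0)-F^*\big)}{J}.
\end{equation}
If \eqref{eq:osc} holds with $S=\{x^*\}$, and \eqref{eq:cores} holds with $\omega=2+\lceil\log_2(1+2\Lmax/l)\rceil$, then $x_j\to x^*$ almost surely and in mean square, with no condition on the delays.
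\end{corollary}

The bound \eqref{eq:avg} applies to an iterate chosen uniformly at random and, by convexity, to the average iterate. Since $J$ counts the updates of all cores together, a slow core costs only the updates that it fails to make. Under \eqref{eq:osc}, part (ii) gives $\E F(x_J)-F^*\le\epsilon$ after
\[
O\big((n+n\Lmax/l+\tau)\log(4\Phi_0/\epsilon)\big)
\]
updates. The delay enters additively, so it does not change the order of this bound until it exceeds $n\kappa$.

We next show that \eqref{eq:cores} has the right form.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $m\in\{1,2,4,\dots\}$, $\Gamma\ge C$, and $n\ge(Cm)^{20}\Gamma^2$. There exist a strongly convex $f$ on $\R^n$ with
\[
\Lmax=\Lres=1,\qquad L=\Gamma,\qquad l\ge(Cm)^{-20},
\]
a point $x_0$, and a deterministic schedule with
\[
P\le\frac{Cn}{\Gamma^2\log^2(2m)}\ \text{ cores and delays at most }\ (Cm)^{20}n,
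\]
for which \Asy{} with $g=0$ and $\gamma=\frac12$ diverges: $\sum_{j<J}(\E F(x_j)-F^*)$ grows exponentially in $J$. For $m=1$, all cores read the components in the same fixed order.
\end{theorem}

Suppose that $\Gamma\ge C$ and $C^{20}\le\tau/n\le n/\Gamma^2$, and take the largest $m$ with $(Cm)^{20}\le\tau/n$. Corollary~\ref{cor:main} and Theorem~\ref{thm:lower} then show that the largest number of cores that is safe for all problems and schedules is
\[
\Theta\!\left(\frac{n}{\Gamma^2\log^2(\tau/n)}\right).
\]
For strongly convex problems and unrestricted delays, the same holds with $\Lmax/l$ in place of $\tau/n$.

The case $m=1$, $\Gamma=\sqrt n/C^{10}$ is instructive. Here $\Lambda=1$, the most favorable value in \cite{LW15}, yet a number of cores independent of $n$ produces divergence. This does not contradict \cite{LW15}, since the delays are of order $n$. It shows that $\tau$ cannot be read as the number of cores in bounds based on $\Lambda$.

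The last theorem identifies inconsistent reading as the cause and gives a remedy.

\begin{theorem}\label{thm:cons}
Suppose that reads are consistent, or that $f$ is quadratic and reads are shuffled. Then Theorem~\ref{thm:main} also holds with
\begin{equation}\label{eq:eta2}
\eta:=\frac{400\,(P-1)\,\gamma\Gamma\,(2+\lceil\log_2\tau\rceil)^2}{n}.
\end{equation}
\end{theorem}

With $\tau=J$, this permits a number of cores of order $n/(\Gamma\log^2J)$ at arbitrary speeds. Up to the logarithm, this is the synchronous limit $n/\Gamma$, which is at least $\sqrt n/\Lambda$. On the example just discussed, consistent reads allow order $\sqrt n/\log^2n$ cores under the same delay bound.

\section{Examples}\label{sec:ex}

\emph{The Gaussian $\ell_2$-$\ell_1$ problem.} The experiments of \cite{LW15} minimize $\frac12\|Ax-b\|^2+\lambda\|x\|_1$, where $A$ has $0.6n$ rows and independent standard normal entries. Standard bounds on Gaussian matrices give $\Gamma\le(1+o(1))(1+\sqrt{1/0.6})^2<6$ with probability tending to one as $n\to\infty$. For runs of polynomial length, any $P=o(n/\log^2n)$ gives $\eta\to0$, whatever the speeds of the cores. The constant in \eqref{eq:sub} then tends to the serial one. By \eqref{eq:shadow}, the whole trajectory approaches the serial trajectory, relative to the initial error. This agrees with the nearly identical curves observed in \cite{LW15}, although that implementation samples without replacement and our constants are too large for its dimensions.

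\emph{The synchronous limit.} Let $F(x)=\frac12x^TQx$, and let all $P$ cores read the same vector and then write in turn. Each such round multiplies $\E x$ by $I-(\alpha P/n)Q$. The method therefore diverges from some starting point when $P>2n/(\gamma\Gamma)$. Thus \eqref{eq:eta2} is optimal on every such quadratic, apart from the constant and the logarithm.

\emph{A sleeping core.} Let $F(x)=\frac12\|x\|^2$. One core reads $x_0$ and writes update $J-1$, and a second core makes all the earlier updates. Then $\E F(x_J)\to\gamma^2F(x_0)/n$ as $J\to\infty$. Hence no rate for the last iterate can be free of $\tau$. This is why \eqref{eq:avg} is an average and \eqref{eq:lin} contains $\tau$.

\emph{A scheduler that sees the indices.} Take the same $F$, with $\gamma=\frac12$, five cores, and $(x_0)_1\ne0$. Run each core until it completes step R with $i=1$, suspend it, and release all five together. This multiplies $(x)_1$ by $-\frac32$ and can be repeated forever. So Theorem~\ref{thm:main} fails without Assumption~\ref{as:3}, even for $\Gamma=1$.

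\section{Conclusions}\label{sec:concl}

The parallelism of \Asy{} is governed by the number of cores, and the largest delay affects the admissible number only through a squared logarithm. In the range covered by Theorem~\ref{thm:lower}, the worst-case limit is $\Theta(n/(\Gamma^2\log^2(\tau/n)))$. Relative to consistent reads, inconsistency costs a factor $\Gamma$, up to logarithms, and for quadratic $f$ a random read order recovers this factor. We have not optimized the constants. We do not know whether shuffled reads attain $n/\Gamma$ for every convex $f$, or whether the divergence in Theorem~\ref{thm:lower} can occur with a quadratic $f$.

\appendix
\section{Proofs of Main Results}

\subsection{Preliminaries}

Write $\E_j:=\E[\,\cdot\mid\mathcal{F}_j]$. Each $x_j$ takes finitely many values, all in the domain of $g$, so all expectations below are finite. Define
\[
\Delta_j:=\nabla f(\hx_j)-\nabla f(x_j),\qquad
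\varepsilon_j:=\frac L2\|x_j-\hx_j\|^2+2\alpha\|\Delta_j\|^2 .
\]
Since $g$ is separable and $\Lmax\le1/(2\alpha)$, averaging the coordinate descent inequality over $i(j)$ gives
\begin{equation}\label{eq:desc}
n\big(\E_jF(x_{j+1})-F(x_j)\big)\le\ip{\nabla f(x_j)}{\delta_j}+\frac{\|\delta_j\|^2}{4\alpha}+g(\bar x_{j+1})-g(x_j).
\end{equation}

\begin{lemma}\label{lem:step}
Let $z$ be $\mathcal{F}_j$-measurable with $F(z)<\infty$, and let $\phi_z(x):=\frac1{2\alpha}\|x-z\|^2+F(x)-F^*$. Then
\[
\E_j\phi_z(x_{j+1})\le\phi_z(x_j)+\frac1n\Big(F(z)-F(x_j)-\frac{\|\delta_j\|^2}{8\alpha}+\varepsilon_j\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:iter}, $-\nabla f(\hx_j)-\delta_j/\alpha\in\partial g(\bar x_{j+1})$. Therefore
\begin{align*}
\frac n{2\alpha}\big(\E_j\|x_{j+1}-z\|^2-\|x_j-z\|^2\big)
&=\frac1\alpha\ip{\delta_j}{\bar x_{j+1}-z}-\frac{\|\delta_j\|^2}{2\alpha}\\
&\le\ip{\nabla f(\hx_j)}{z-\bar x_{j+1}}+g(z)-g(\bar x_{j+1})-\frac{\|\delta_j\|^2}{2\alpha}.
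\end{align*}
Adding \eqref{eq:desc}, we find that $n(\E_j\phi_z(x_{j+1})-\phi_z(x_j))$ is at most
\[
\ip{\nabla f(\hx_j)}{z-x_j}+g(z)-g(x_j)-\ip{\Delta_j}{\delta_j}-\frac{\|\delta_j\|^2}{4\alpha}.
\]
Convexity and smoothness of $f$ at $\hx_j$ give $\ip{\nabla f(\hx_j)}{z-x_j}\le f(z)-f(x_j)+\frac L2\|x_j-\hx_j\|^2$. Finally, $-\ip{\Delta_j}{\delta_j}\le2\alpha\|\Delta_j\|^2+\|\delta_j\|^2/(8\alpha)$.
\end{proof}

For $0\le a\le b$, with all sums over $j\in[a,b)$, put
\[
\cA(a,b):=\frac1n\sum(\E F(x_j)-F^*),\quad
\cB(a,b):=\frac1{n\alpha}\sum\E\|\delta_j\|^2,\quad
\cR(a,b):=\frac1n\sum\E\varepsilon_j,
\]
and $\cH(a,b):=\Phi_a+\cR(a,b)$. Summing Lemma~\ref{lem:step} with $z=\PS(x_j)$ yields
\begin{equation}\label{eq:budget}
\Phi_b+\cA(a,b)+\tfrac18\cB(a,b)\le\cH(a,b).
\end{equation}
Under \eqref{eq:osc} we have $\Phi_j\le\kappa(\E F(x_j)-F^*)$, so the same lemma gives
\begin{equation}\label{eq:contr}
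\Phi_{j+1}\le\Big(1-\frac1{n\kappa}\Big)\Phi_j+\frac{\E\varepsilon_j}{n}.
\end{equation}

The next lemma bounds the movement of the iterates over short and long periods.

\begin{lemma}\label{lem:move}
If $0\le t-s\le n$, then
\begin{equation}\label{eq:short}
\sum_{k=1}^n\E\Big(\sum_{j=s}^{t-1}|(x_{j+1}-x_j)_k|\Big)^2\le4\alpha\,\cB(s,t).
\end{equation}
If $w\ge n$, then
\begin{equation}\label{eq:long}
\frac1w\sum_{s=a}^{b-w}\E\|x_{s+w}-x_s\|^2\le6\alpha\,\cH(a,b).
\end{equation}
\end{lemma}

\begin{proof}
The inner sum in \eqref{eq:short} equals
\[
\sum_j|(\delta_j)_k|\Big(\mathbf 1_{\{i(j)=k\}}-\frac1n\Big)+\frac1n\sum_j|(\delta_j)_k|.
\]
Each of the two terms has second moment at most $\frac1n\sum_j\E(\delta_j)_k^2$: the first because it is a sum of martingale differences, the second by the Cauchy--Schwarz inequality and $t-s\le n$. This proves \eqref{eq:short}.

For \eqref{eq:long}, sum Lemma~\ref{lem:step} over $j\in[s,s+w)$ with $z=x_s$, and use $F(x_j)\ge F^*$:
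\[
\frac1{2\alpha}\E\|x_{s+w}-x_s\|^2\le\Big(1+\frac wn\Big)\big(\E F(x_s)-F^*\big)+\cR(s,s+w).
\]
Sum over $s$ and divide by $w$. The right-hand side becomes at most $2\cA(a,b)+\cR(a,b)\le3\cH(a,b)$.
\end{proof}

\emph{Dyadic decomposition.} Fix integers $w_0\ge1$, $h\ge0$, and a shift $\theta$. For $0\le p\le h$, the \emph{tiles of level $p$} are the intervals $[s,s+2^pw_0)$ with $s\equiv\theta\pmod{2^pw_0}$. Any interval is the disjoint union of the maximal tiles that it contains and at most two \emph{fragments}, each lying within one tile of level $0$. There are at most two maximal tiles of each level $p<h$. Indeed, if there were three, the parent of the middle one would lie in the interval. When $\theta$ is uniform on $[0,2^hw_0)$, a given $s$ is the left end of a tile of level $p$ with probability $1/(2^pw_0)$.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

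The statements concern $x_0,\dots,x_J$ only, so we may assume $r(j)=j$ for $j\ge J$. The central estimate is the following.

\begin{proposition}\label{prop:key}
Let $a\le a'\le b$, and suppose that $r(j)\ge a$ for all $j\in[a',b)$. Then
\[
\sum_{j=a'}^{b-1}\E\|x_j-\hx_j\|^2\le50\,(P-1)\,\omega^2\alpha\,\cH(a,b).
\]
\end{proposition}

\begin{proof}
Use tiles with $w_0=n$ and $h=\omega-2$. There are two cases: either $2^hn\ge\tau$, or $2^h\ge\kappa$ and \eqref{eq:osc} holds with $S=\{x^*\}$.

Fix a realization, a shift, and a component $k$, and write $X_s:=(x_s)_k$. Then $(x_j-\hx_j)_k=X_j-X_{r(j,k)}$ is the sum of the increments of $X$ over the pieces of $[r(j,k),j)\subseteq[a,b)$. In the first case there is at most one tile of level $h$ among the pieces. In the second case there may be several. If so, let $s$ and $t$ be the left ends of the first and the last, and replace the increments over all but the last by the two terms $X_t-(x^*)_k$ and $(x^*)_k-X_s$. In either case we have at most $2h+5$ terms, so $(x_j-\hx_j)_k^2$ is at most $2h+5$ times the sum of their squares.

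Now sum over $j$. By Assumption~\ref{as:2}, each tile and each left end is used at most $P-1$ times. For a tile $T$ of level $0$, let $V_T:=\sum_{d\in T\cap[a,b)}|X_{d+1}-X_d|$. The absolute increments over the fragments in $T$ are each at most $V_T$, and by Assumption~\ref{as:2} they sum to at most $(P-1)V_T$. Hence
\[
\sum_{j=a'}^{b-1}(x_j-\hx_j)_k^2\le(P-1)(2h+5)\Big[\sum_TV_T^2+\sum_{\text{tiles }[s,t)\subseteq[a,b)}(X_t-X_s)^2+\sum_s\big(X_s-(x^*)_k\big)^2\Big].
\]
The last sum is over the left ends $s\in[a,b)$ of tiles of level $h$, and is present only in the second case.

Sum over $k$, take expectations, and average over the shift. We omit the arguments $(a,b)$. By \eqref{eq:short} and \eqref{eq:budget}, the first sum in the bracket contributes at most $4\alpha\cB\le32\alpha\cH$. By \eqref{eq:long}, the second contributes at most $6(h+1)\alpha\cH$. By \eqref{eq:osc} and $2^h\ge\kappa\ge1/(\alpha l)$, the third contributes at most $2\cA/(2^hl)\le2\alpha\cH$. It remains to note that $(2h+5)(6h+40)\le50(h+2)^2$.
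\end{proof}

Since $\varepsilon_j\le(L/2+2\alpha L^2)\|x_j-\hx_j\|^2$ and $\alpha L=\gamma\Gamma$, the proposition gives
\begin{equation}\label{eq:loop}
\cR(a',b)\le\eta\,\cH(a,b)\qquad\text{whenever } r(j)\ge a\text{ for all }j\in[a',b).
\end{equation}
The rest of the proof uses $\eta$ only through \eqref{eq:loop}.

\emph{Part} (i). With $a=a'=0$ and $b=J$, \eqref{eq:loop} reads $\cR(0,J)\le\eta(\Phi_0+\cR(0,J))$. Thus
\begin{equation}\label{eq:Rtot}
\cR(0,J)\le\frac{\eta\,\Phi_0}{1-\eta},
\end{equation}
and \eqref{eq:sub} follows from \eqref{eq:budget}.

\emph{Part} (ii). Let $R_s:=\cR(sN,(s+1)N)$ and $H_s:=\Phi_{sN}+R_s$ for $s\ge0$, and let $H_{-1}:=\Phi_0$. Since $N\ge\tau$, we may use \eqref{eq:loop} with $a=\max\{0,(s-1)N\}$, $a'=sN$, and $b=(s+1)N$. This gives $R_s\le\eta(H_{s-1}+R_s)$, so $R_s\le H_{s-1}/7$. By \eqref{eq:contr}, $\Phi_{(s+1)N}\le e^{-3}\Phi_{sN}+R_s$. Therefore
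\[
H_{s+1}\le\big(e^{-3}+\tfrac17\big)H_s+\tfrac17H_{s-1}.
\]
We have $H_0\le\frac87\Phi_0$ and $2(e^{-3}+\frac17)+\frac47<1$, so $H_s\le2^{1-s}\Phi_0$ by induction. With $s=\lfloor J/N\rfloor$, \eqref{eq:budget} gives $\Phi_J\le H_s$, and \eqref{eq:lin} follows.

\emph{Part} (iii). Let $Q$ be the Hessian of $f$, and put
\[
v:=x_j-y_j,\qquad d:=\bar x_{j+1}-\bar y_{j+1}-v,\qquad \Psi_j:=\frac{\|v\|^2}{2\alpha}+\frac12v^TQv,
\]
where $\bar y_{j+1}:=\mathcal{P}_{\alpha g}(y_j-\alpha\nabla f(y_j))$. Monotonicity of $\partial g$ gives $\ip{Qv+\Delta_j+d/\alpha}{v+d}\le0$. Since $x_{j+1}-y_{j+1}=v+(d)_{i(j)}e_{i(j)}$ and $\Delta_j=Q(\hx_j-x_j)$,
\begin{align*}
n(\E_j\Psi_{j+1}-\Psi_j)&\le\frac1\alpha\ip{d}{v+d}+\ip{Qv}{d}-\frac{\|d\|^2}{4\alpha}\\
&\le-v^TQv-\ip{\Delta_j}{v}-\ip{\Delta_j}{d}-\frac{\|d\|^2}{4\alpha}\\
&\le\frac14(\hx_j-x_j)^TQ(\hx_j-x_j)+\alpha\|\Delta_j\|^2\;\le\;\frac{\varepsilon_j}2 .
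\end{align*}
Stop at the first $j$ with $\|x_j-y_j\|^2\ge t$, or at $J$. As $\Psi_0=0$, the stopped value of $\Psi$ has mean at most $\cR(0,J)/2$. Markov's inequality and \eqref{eq:Rtot} give \eqref{eq:shadow}.

\emph{The corollary.} For $\gamma=\frac12$ we have $\gamma\Gamma(1+4\gamma\Gamma)\le\frac32\Gamma^2$, so \eqref{eq:cores} implies $\eta\le\frac18$ and \eqref{eq:avg} follows from \eqref{eq:sub}. In the last statement $\omega$ does not depend on $J$. Then \eqref{eq:sub} holds for all $J$, and \eqref{eq:osc} gives $\E\sum_j\|x_j-x^*\|^2<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction is a feedback loop. Stale writes scatter noise over a group of components. A conic penalty turns the norm of this noise into motion along a prescribed direction in which $f$ is almost flat. Doing this for $m$ groups in turn gives a path with orthogonal increments. An inconsistent read of the path has a large component in a direction of curvature $\Gamma$, and this produces larger stale writes.

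Let $C$ be a large integer and $M:=Cm$. In this proof, $O(\cdot)$ hides absolute constants independent of $C$, and $o(1)$ tends to zero as $C\to\infty$, uniformly in $m$, $\Gamma$, and $n$. We write $\rms(X):=(\E\|X\|^2)^{1/2}$.

\medskip
\emph{Step 1: the function.} Define the $m\times m$ matrix
\[
U_{kt}:=\frac1{m\sin\big(\pi(k-t+\frac12)/m\big)} .
\]
We have $(-1)^{k-t}U_{kt}=\frac1m\sum_\vartheta\exp\big(2\pi\mathrm i\vartheta(k-t+\frac12)/m\big)$, where $\vartheta$ runs from $-\frac{m-1}2$ to $\frac{m-1}2$ in unit steps. This expresses $U$ as a product of unitary matrices, so $U$ is orthogonal. Its entries with $t\le k$ are positive, and by Chebyshev's sum inequality
\begin{equation}\label{eq:hilbert}
\sum_{t\le k}U_{kt}\ge\sum_{d=0}^{m-1}\frac{m-d}{\pi(d+\frac12)}\ge\frac{m\log(2m)}{2\pi}.
\end{equation}

Let $b$ be a multiple of $2m$ with $n/(4m)\le b<n/(2m)$. Choose disjoint subsets $I_1,\dots,I_m$, $G_1,\dots,G_m$ of $\{1,\dots,n-1\}$, each of size $b$. Split each $I_k$ into $2m$ equal \emph{cells}, and call each $G_t$ a cell as well. Take rows $0,\dots,m$ of a Hadamard matrix of order $2m$. Let $\chi_{k,t}$ be the vector supported on $I_k$ whose value on the $c$th cell is the $c$th entry of row $t$. For $1\le k,t\le m$ put
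\[
s_k:=\frac{\chi_{k,0}}{\sqrt b},\qquad
u_t:=\sum_kU_{kt}s_k,\qquad
v_t:=\frac{\sum_k\chi_{k,t}}{\sqrt{2mb}}+\frac{\mathbf 1_{G_t}}{\sqrt{2b}} .
\]
The $s_k$ and the $u_t$ are orthonormal bases of a subspace $Y$. The $v_t$ are an orthonormal basis of a subspace $V\perp Y$. Both lie in the space $W$ of vectors that are constant on each cell and zero elsewhere. Write $W=V\oplus Y\oplus W_0$, an orthogonal sum. Let $Z_t$ consist of the vectors supported on $G_t$ with zero sum, and let $Z:=\bigoplus_tZ_t$, so that $Z\perp W$. For every $i$,
\begin{equation}\label{eq:nu}
\|\Pi_We_i\|^2\le\nu:=2m/b\le M^{-18}\Gamma^{-2}.
\end{equation}

Let $K$ be the convex cone $\{x:\|\Pi_{Z_t}x\|\le\ip{u_t}{x}\text{ for all }t\}$. With $\beta:=M^{-6}$ and $\mu:=M^{-15}$, set
\[
f(x):=\frac\Gamma2\|\Pi_Vx\|^2+\frac\beta2\operatorname{dist}(x,K)^2+\frac\mu2\|x-\Pi_Vx\|^2+\frac{1-\mu}2(x)_n^2 .
\]
The gradient of the second term is $\beta(x-\mathcal{P}_K(x))$, where $\mathcal{P}_K$ is the projection onto $K$. It is $\beta$-Lipschitz, lies in $Y\oplus Z$, and depends only on $\Pi_{Y\oplus Z}x$. Thus $f$ is $\mu$-strongly convex, its minimizer is $0$, and $L=\Gamma$. Along $e_i$ with $i<n$, the gradient has Lipschitz constant at most $\Gamma\sqrt\nu+\beta+\mu\le1$. The last term makes $\Lmax=\Lres=1$, so $\alpha=\frac12$. The components outside the cells, including the $n$th, will start at zero and stay there.

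The function $f$ is positively homogeneous of degree two, so $|x|_*:=(\|x\|^2+f(x))^{1/2}$ is subadditive. We shall use three facts.
\begin{enumerate}
\item[(a)] By \eqref{eq:contr}, undelayed updates do not increase $\E|x|_*^2$, and $M^{16}n$ of them multiply it by at most $e^{-M/3}$.
\item[(b)] An undelayed update decreases $f$ by at least $\|x_{j+1}-x_j\|^2$. So the squared steps of a run of such updates sum to at most the initial value of $f$.
\item[(c)] Every update has the form $x_{j+1}=x_j-\nabla f(\hx_j)/(2n)+\zeta_j$, where $\E_j\zeta_j=0$, $\E_j\|\zeta_j\|^2\le\E_j\|x_{j+1}-x_j\|^2$, and, by \eqref{eq:nu}, $\E_j\|\Pi_W\zeta_j\|^2\le\nu\,\E_j\|x_{j+1}-x_j\|^2$.
\end{enumerate}

\emph{Step 2: the schedule.} Let
\[
q:=\Big\lceil\frac{3\cdot10^6\,n}{\Gamma^2m\log^2(2m)}\Big\rceil,\qquad \rho^2:=\frac{\Gamma^2q}{8n}.
\]
Then
\begin{equation}\label{eq:par}
600\le\rho\sqrt m\log(2m)=O(1),\qquad M^{-1}=o(\rho),\qquad q\ge M^{17},\qquad m\Gamma q/n=o(1).
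\end{equation}
We use one \emph{fast} core, whose updates are undelayed, and two squads, each made of $m$ teams of $q$ cores. Thus $P=1+2mq$, which obeys the stated bound. The cores of a team always read together.

The run is divided into cycles. At the start of a cycle the shared vector is $x^{(0)}$, and team $t$ of one squad holds a previously read vector $\hx^{[t]}$. In stage $t=1,\dots,m$, this team writes its $q$ updates, after which the fast core makes $M^7n$ updates and reaches $x^{(t)}$. The cycle ends with $M^{16}n$ further fast updates.

Meanwhile the other squad reads. Let $D_{kt}$ be the coordinate projection onto those $i\in I_k$ at which $\chi_{k,t}$ and $\chi_{k,0}$ agree. Team $t$ reads these components at the end of stage $k$, and all the remaining ones at the start of the cycle. It obtains
\begin{equation}\label{eq:hybrid}
\hx^{[t]}_+=\Big(I-\sum_kD_{kt}\Big)x^{(0)}+\sum_kD_{kt}x^{(k)}.
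\end{equation}
The squads then exchange roles. No delay exceeds two cycles, which is less than $M^{20}n$ updates. For $m=1$ a single read order serves all cores. Note that
\begin{equation}\label{eq:mask}
D_{kt}s_k=\frac{\chi_{k,0}+\chi_{k,t}}{2\sqrt b},\qquad\text{so}\qquad \Pi_VD_{kt}s_k=\frac{v_t}{\sqrt{8m}} .
\end{equation}

For $a>0$, call a cycle \emph{$a$-loaded} if, for all $t$,
\[
|x^{(0)}|_*\le M^{-4}a,\qquad \|\hx^{[t]}\|\le M^3a,\qquad \|\Pi_V\hx^{[t]}-av_t\|\le M^{-2}a.
\]
To start, take $x_0=\sum_ks_k$. Team $t$ of the first squad reads the components selected by $\sum_kD_{kt}$ at time $0$, and the others after $M^{16}n$ fast updates. By (a) and \eqref{eq:mask}, the first cycle is then $\sqrt{m/8}$-loaded with probability $1-o(1)$. Define
\[
a_+:=\frac1{\sqrt{8m}}\sum_{k=1}^m\ip{s_k}{x^{(k)}} .
\]

\emph{Claim. Given any history for which a cycle is $a$-loaded, with probability $1-o(1)$ we have $a_+\ge2a$ and the next cycle is $a_+$-loaded.}

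The claim implies the theorem. Choose $C$ so that these probabilities are at least $\frac12$. With probability at least $2^{-c-1}$, cycle $c$ then has $a_+\ge2^c\sqrt{m/8}$. In that event $\ip{s_k}{x^{(k)}}\ge2^c$ for some $k$, so $f(x^{(k)})\ge\frac\mu24^c$. Hence cycle $c$ contributes at least $\mu2^{c-2}$ to $\sum_j\E f(x_j)$, and all cycles have the same length.

We prove the claim in three further steps. By homogeneity we take $a=1$. All expectations are conditional on the history before the cycle.

\medskip
\emph{Step 3: the size of the steps.} We have $\nabla f(\hx^{[t]})=\Gamma(v_t+d_t)$ with $\|d_t\|=O(M^{-2})$. Team $t$ therefore adds $\xi_t(v_t+d_t)$ to the shared vector, where
\[
\xi_t(d):=-\frac\Gamma2\sum_i(d)_ie_i,
\]
and the sum runs over the team's $q$ independent indices. For fixed $d$, the mean of $\xi_t(d)$ is $-\Gamma qd/(2n)$, and the expected squared norms of its $q$ terms sum to $2\rho^2\|d\|^2$. With \eqref{eq:nu}, this gives
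\begin{equation}\label{eq:xi}
\E\|\xi_t(d)\|^2\le4\rho^2\|d\|^2,\quad
\E\|\Pi_V\xi_t(d)\|^2\le2\rho^2\Big(\frac qn+\nu\Big)\|d\|^2,\quad
\E\|\Pi_Y\xi_t(v_t)\|^2\le2\rho^2\nu .
\end{equation}
When $(x)_n=0$ we have $f(x)\le\frac\Gamma2\|\Pi_Vx\|^2+\beta\|x\|^2$. Hence $\E|\xi_t(v_t+d_t)|_*^2=O(\rho^2)$. By (a), subadditivity, and \eqref{eq:par},
\begin{equation}\label{eq:size}
\E|x_j|_*^2=O(m^2\rho^2)=O(m)\qquad\text{throughout every run of the fast core.}
\end{equation}
During such a run, $\Pi_Vx_{j+1}=(1-\Gamma/(2n))\Pi_Vx_j+\Pi_V\zeta_j$. By (b), (c), and \eqref{eq:size},
\begin{equation}\label{eq:Vsmall}
\Gamma\,\E\|\Pi_Vx^{(k)}\|^2\le O(m)\big(e^{-M^7}+\Gamma\nu\big)=O(M^{-8}),\qquad k=1,\dots,m.
\end{equation}
The final bound also holds for $k=0$, since the cycle is loaded. Now apply (b) again, this time with \eqref{eq:xi} and \eqref{eq:Vsmall}. The expected squared steps of the fast core in stages $1,\dots,m$ sum to at most
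\begin{equation}\label{eq:fast}
\sum_t\E f\big(x^{(t-1)}+\xi_t(v_t+d_t)\big)
=O\Big(mM^{-8}+m\Gamma\rho^2\big(\tfrac qn+\nu\big)+\beta m^2\Big)=o(\rho^2).
\end{equation}

\emph{Step 4: the direction of the new reads.} The $m$ stages contain at most $2M^8n$ updates. For each of them, $\Pi_{W_0}\nabla f(\hx_j)=\mu\Pi_{W_0}\hx_j$ and $\rms(\hx_j)=O(M^3)$. Their expected squared steps sum to $O(m\rho^2)=O(1)$. By (c),
\begin{equation}\label{eq:W0}
\rms(\Pi_{W_0}x^{(k)})\le M^{-4}+O(\mu M^{11})+O(\sqrt\nu)=O(M^{-4}).
\end{equation}
Since $D_{kt}V\subseteq W$, we have $\Pi_VD_{kt}=\Pi_VD_{kt}\Pi_W$. So \eqref{eq:hybrid} and \eqref{eq:mask} give, for all $t$ simultaneously,
\[
\|\Pi_V\hx_+^{[t]}-a_+v_t\|\le\|x^{(0)}\|+\sum_{k=1}^m\|\Pi_{V\oplus W_0}x^{(k)}\|,\qquad
\|\hx_+^{[t]}\|\le\sum_{k=0}^m\|x^{(k)}\| .
\]
By \eqref{eq:size}, \eqref{eq:Vsmall}, and \eqref{eq:W0}, the right-hand sides have means $O(M^{-3})$ and $O(M^{3/2})$. With probability $1-o(1)$ they are at most $M^{-2}$ and $M^3$, and by (a) the cycle ends with $|x|_*\le M^{-4}$. It remains to show that $a_+\ge2$ with probability $1-o(1)$.

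\medskip
\emph{Step 5: growth.} Let $z_t:=\Pi_{Z_t}\xi_t(v_t)$. Suppose that $N_t$ of the indices of team $t$ fall in $G_t$. Each contributes $-\Gamma/\sqrt{8b}$ to one component of $\xi_t(v_t)$, so
\[
\|z_t\|^2\ge\frac{\Gamma^2}{8b}\,N_t\Big(1-\frac{N_t}b\Big).
\]
The variable $N_t$ is binomial with mean $qb/n\ge q/(4m)$. By Chebyshev's inequality, all the $N_t$ are within a factor of two of this mean, except with probability $O(m^2/q)=o(1)$. In that event $\|z_t\|\ge\rho/2$ for all $t$, because $q/n=o(1)$.

Consider the map
\[
T(p):=p-\frac{\beta(p-\mathcal{P}_K(p))+\mu p}{2n}\qquad\text{on }Y\oplus Z .
\]
It is a short gradient step on a smooth convex function, and hence nonexpansive. Define a reference process $p$ that starts at $0$, increases by $z_t$ when team $t$ writes, and is mapped by $T$ at each fast update. Let $p^{(k)}$ be its value after stage $k$.

We compare $p$ with $\Pi_{Y\oplus Z}x$. By \eqref{eq:xi}, the writes of one team increase the $\rms$ of the difference by $O(\rho M^{-2})$. By (c) and nonexpansiveness, a fast update increases its mean square by at most $\E\|x_{j+1}-x_j\|^2$. With \eqref{eq:fast} we obtain
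\begin{equation}\label{eq:track}
\rms\big(\Pi_{Y\oplus Z}x^{(k)}-p^{(k)}\big)\le M^{-4}+O(m\rho M^{-2})+o(\rho)=o(\rho).
\end{equation}

The reference process can be computed exactly, since $T$ acts separately on each $Z_t\oplus\R u_t$. Write $z_t=z^++z^-$ with $z^\pm:=\frac12(z_t\pm\|z_t\|u_t)$. These vectors are orthogonal, $z^+$ lies in $K$, and $z^-$ lies in its polar cone. Hence $\mathcal{P}_K(cz^++c'z^-)=cz^+$ for $c,c'\ge0$, and
\[
T^r(z_t)=\Big(1-\frac\mu{2n}\Big)^rz^++\Big(1-\frac{\beta+\mu}{2n}\Big)^rz^- .
\]
For $M^7n\le r\le M^8n$, the two coefficients are $1-o(1)$ and $o(1)$. So $\ip{u_t}{p^{(k)}}\ge\|z_t\|/4$ for $t\le k$, while $\ip{u_t}{p^{(k)}}=0$ for $t>k$. By \eqref{eq:hilbert}, with probability $1-o(1)$,
\[
\sum_k\ip{s_k}{p^{(k)}}=\sum_{t\le k}U_{kt}\ip{u_t}{p^{(k)}}\ge\frac{\rho\,m\log(2m)}{16\pi}.
\]
By \eqref{eq:track}, replacing each $p^{(k)}$ by $x^{(k)}$ changes this sum by a quantity with $\rms$ equal to $o(m\rho)$. So with probability $1-o(1)$ at least half of the lower bound remains, and \eqref{eq:par} gives
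\[
a_+\ge\frac{\rho\sqrt m\log(2m)}{32\pi\sqrt8}\ge\frac{600}{32\pi\sqrt8}>2 .
\]
This proves the claim and the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

It suffices to prove \eqref{eq:loop} with $\eta$ as in \eqref{eq:eta2}. The gain comes from an analogue of \eqref{eq:long} for gradients that involves $L$ only to the first power.

\begin{lemma}\label{lem:grad}
For every $w\ge1$,
\[
\frac1w\sum_{s=a}^{b-w}\E\|\nabla f(x_{s+w})-\nabla f(x_s)\|^2\le68\,L\,\cH(a,b).
\]
\end{lemma}

\begin{proof}
Let $D(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$. We use the inequality $\|\nabla f(y)-\nabla f(x)\|^2\le2LD(y,x)$, valid for convex $f$ with $L$-Lipschitz gradient \cite[Theorem~2.1.5]{Nes04}.

Suppose first that $w\ge n$, and fix $x^*\in S$. Since $-\nabla f(x^*)\in\partial g(x^*)$, we have $D(x,x^*)\le F(x)-F^*$. Comparing both gradients with $\nabla f(x^*)$ bounds the left-hand side by $8L(\cA(a,b)+\Phi_b)\le8L\cH(a,b)$.

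Now let $w<n$. Define
\[
\psi_k(x):=\max_{t\in\R}\Big\{g_k((x)_k)-g_k((x)_k+t)-t\,\nabla_kf(x)-\frac{t^2}\alpha\Big\}\ge0,\qquad \psi:=\sum_k\psi_k .
\]
For any $d\in\R^n$ we have $\ip{\Delta_j}{d}\le\frac\alpha2\|\Delta_j\|^2+\frac1{2\alpha}\|d\|^2$. Using this, then the minimizing property of $\delta_j$, and then \eqref{eq:desc}, we get
\begin{align*}
\psi(x_j)&\le g(x_j)-g(\bar x_{j+1})-\ip{\nabla f(\hx_j)}{\delta_j}-\frac{\|\delta_j\|^2}{2\alpha}+\frac\alpha2\|\Delta_j\|^2\\
&\le n\big(F(x_j)-\E_jF(x_{j+1})\big)-\ip{\Delta_j}{\delta_j}-\frac{\|\delta_j\|^2}{4\alpha}+\frac\alpha2\|\Delta_j\|^2\\
&\le n\big(F(x_j)-\E_jF(x_{j+1})\big)+\varepsilon_j .
\end{align*}
Consequently
\begin{equation}\label{eq:psi}
\frac1n\sum_{j=a}^{b-1}\E\psi(x_j)\le\cH(a,b),\qquad \E F(x_{s+w})-\E F(x_s)\le\cR(s,s+w).
\end{equation}
Only the components $i(s),\dots,i(s+w-1)$ can differ between $x_s$ and $x_{s+w}$. The definition of $\psi_k$ therefore gives
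\[
D(x_{s+w},x_s)\le F(x_{s+w})-F(x_s)+\sum_{j=s}^{s+w-1}\psi_{i(j)}(x_s)+\frac1\alpha\|x_{s+w}-x_s\|^2 .
\]
By Assumption~\ref{as:3}, \eqref{eq:short}, and \eqref{eq:psi}, the mean of the right-hand side is at most
\[
\cR(s,s+w)+\frac wn\E\psi(x_s)+4\cB(s,s+w).
\]
Summing over $s$ and dividing by $w$ gives at most $\cR(a,b)+\cH(a,b)+4\cB(a,b)\le34\cH(a,b)$.
\end{proof}

Let $a,a',b$ be as in Proposition~\ref{prop:key}. Write $\cH:=\cH(a,b)$ and $\bar\omega:=2+\lceil\log_2\tau\rceil$, which is at least the value $\omega$ in \eqref{eq:eta}. Let $t_j$ be any random integers with $r(j)\le t_j\le j$. Decompose $[t_j,j)$ into tiles with $w_0=1$ and $h=\lceil\log_2\tau\rceil$. There are no fragments and at most $2\bar\omega$ tiles, and each tile is used for at most $P-1$ values of $j$. Apply the Cauchy--Schwarz inequality, average over the shift, and use Lemma~\ref{lem:grad} at each of the at most $\bar\omega$ levels. The result is
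\begin{equation}\label{eq:gradchain}
\sum_{j=a'}^{b-1}\E\|\nabla f(x_j)-\nabla f(x_{t_j})\|^2\le136\,(P-1)\,\bar\omega^2L\,\cH .
\end{equation}
For consistent reads, the choice $t_j=r(j)$ makes the left-hand side equal to $\sum_j\E\|\Delta_j\|^2$.

For shuffled reads and quadratic $f$ with Hessian $Q$, write
\[
\Delta_j=\sum_kc_{k,\pi_j(k)},\qquad c_{k,p}:=(x_{t_{j,p}}-x_j)_k\,Qe_k .
\]
Condition on $x_0,\dots,x_j$ and the load times. The mean of $\Delta_j$ is then $\frac1n\sum_pQ(x_{t_{j,p}}-x_j)$. By Hoeffding's formula \cite{Hoe51}, applied to each component, its variance is $\frac1{n-1}\sum_{k,p}\|\tilde c_{k,p}\|^2$, where $\tilde c$ is obtained from $c$ by centering rows and columns. Centering does not increase the sum of squares. Moreover $\|Qe_k\|^2\le L\Lmax$, and the conditional mean of $\|\hx_j-x_j\|^2$ is $\frac1n\sum_p\|x_{t_{j,p}}-x_j\|^2$. Hence
\[
\E\|\Delta_j\|^2\le\frac1n\sum_{p=1}^n\E\|\nabla f(x_j)-\nabla f(x_{t_{j,p}})\|^2+2L\Lmax\,\E\|\hx_j-x_j\|^2 .
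\]
Apply \eqref{eq:gradchain} for each $p$, together with Proposition~\ref{prop:key} and $\alpha\Lmax\le\frac12$. For both kinds of reads we obtain $\sum_j\E\|\Delta_j\|^2\le186(P-1)\bar\omega^2L\cH$. A final use of Proposition~\ref{prop:key} gives
\[
\cR(a',b)\le\frac{(25+372)(P-1)\,\alpha L\,\bar\omega^2}{n}\,\cH\le\eta\,\cH ,
\]
which is \eqref{eq:loop}. \qed

\end{document}
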